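\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\eu}{eu}
\DeclareMathOperator{\im}{Im}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Products of two marginals of a Gaussian tensor]{Products of two marginals of a Gaussian tensor: the general resolvent, and the four-partite density and fluctuations}
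\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dartois showed that the limiting resolvent of the product of the marginals $V_{AB}$ and $V_{AC}$ of a four-partite complex Gaussian tensor solves a sextic equation when $m=\dim\cH_B=\dim\cH_C$ is fixed. We extend this theorem in three directions, always assuming that the ratio $c$ of the traced dimension to the kept dimension has a positive finite limit. First, we determine the resolvent for any two marginals of a multipartite complex Gaussian tensor whose legs are matched by a dimension-preserving bijection, with an error on the moments that is uniform in the dimensions of the legs. Second, in the four-partite case with $m\ge2$ fixed, we give the density in radicals, with its support and edge behavior. The continuous part of the limit law reaches the origin exactly when $m^{-2}\le c\le1$. Third, in the four-partite case with $m$ fixed or growing, we prove a central limit theorem for linear statistics and compute the generating function of the covariances in closed form.
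\end{abstract}
\maketitle

\noindent{\bf Keywords:} random tensors, marginals, random matrix products, resolvent, spectral curve, linear statistics, annular pairings

\section{Introduction}
Let $X\in\cH_A\otimes\cH_B\otimes\cH_C\otimes\cH_D$ be a complex Gaussian tensor, the four dimensions being $N_A,m,m,N_D$, with $N_D/N_A\to c\in(0,\infty)$. Dartois, Lionni and Nechita \cite{DLN} proved that its marginals $V_{AB}$ and $V_{AC}$ are asymptotically free when $m\to\infty$, and computed their mixed free cumulants when $m$ is fixed. For fixed $m$, Dartois \cite[Theorem 3.1]{Dar} then found a polynomial equation of degree six for the limiting resolvent of $V_{AB}^{1/2}V_{AC}V_{AB}^{1/2}$. His paper asks for results on general marginals of multipartite tensors and for the fluctuations of linear statistics. It also leaves the density undetermined: it observes that computer algebra solves the sextic by radicals, but doubts that the density has such an expression.

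We answer the first question for products of two marginals, and the other two in the four-partite setting of \cite{Dar}. Theorem \ref{thm:general} treats any two marginals whose legs are matched by a dimension-preserving bijection. The resolvent is determined by two scalar equations, which involve $c$, $m$ and the spectral measure of a permutation of the legs. Each leg may stay bounded or grow, provided the size of the marginals tends to infinity and $c$ stays away from $0$ and $\infty$. The sextic is the case of the trivial permutation.

In that case we solve the equations. For fixed $m\ge2$, Theorem \ref{thm:density} gives the density in radicals and shows that its support is one interval, which contains $0$ exactly when $m^{-2}\le c\le 1$. The exponent of the density at $0$ is $-1/3$ at $c=m^{-2}$, $-2/3$ at $c=1$, and $-1/2$ in between. Theorem \ref{thm:clt} gives the Gaussian fluctuations, with an explicit covariance, for $m$ fixed or growing.

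For the trivial permutation the limit law is also that of the squared singular values of a product of two Ginibre matrices with correlation $1/m$, a model studied by Akemann and Strahov \cite{AS}. For $c=1$, Silva and Zhang \cite{SZ} found its spectral curve, support and edge exponents, so this case of Theorem \ref{thm:density} recovers their description. For uncorrelated factors see \cite{SRN}. The value $c=m^{-2}$ is also critical for the complex eigenvalues of the correlated product, as shown by Akemann, Byun and Kang \cite{ABK}. At fixed $m$, Gaussian fluctuations of polynomial statistics fall within the general theory of Gaussian matrices \cite{Gui}, and Diaz, Mingo and Belinschi \cite{DMB} gave an operator-valued covariance formula for block Gaussian matrices. What Theorem \ref{thm:clt} adds is the closed form and the regimes where $m$ grows.

Our tools have well-known sources. We use linearization and matrix-valued Schwinger--Dyson equations \cite{Shl,HT}, derived by integration by parts and the Poincar\'e inequality \cite{PS}. General estimates of this type, uniform in the block structure, are in \cite{BBvH}. For the fluctuations we use annular non-crossing pairings \cite{MN,DMB} and non-orientable gluings, as in work on transposes and partial transposes \cite{Red,MP}. We do not treat products of three or more marginals, nor the density and fluctuations for a non-trivial permutation.

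\medskip
\noindent\textbf{Organization of the paper:} Section \ref{sec:general} deals with two arbitrary marginals. Section \ref{sec:density} parametrizes the sextic and derives the density. Section \ref{sec:clt} uses this parametrization to compute the fluctuations.

\section{Two arbitrary marginals}\label{sec:general}
\subsection{The setting}
Let $X\in\bigotimes_{i\in I}\bC^{d_i}$ have independent standard complex Gaussian entries. For a set of legs $S\subset I$, put $\cH_S=\bigotimes_{i\in S}\bC^{d_i}$, and let $V_S$ be the partial trace of $XX^*$ over the legs outside $S$. Fix $S_1,S_2\subset I$ and a bijection $\pi:S_2\to S_1$ with $d_{\pi(i)}=d_i$. We use $\pi$ to regard $V_{S_2}$ as an operator on $\cH_{S_1}$. Put
\[
A=S_1\cap S_2,\quad B=S_1\setminus S_2,\quad C=S_2\setminus S_1,\quad D=I\setminus(S_1\cup S_2).
\]
The corresponding spaces have dimensions $N_A,m,m,N_D$. We write
\[
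n=mN_A,\qquad c=\frac{N_D}{N_A},\qquad y=\frac1m,\qquad \tr=\frac1n\Tr,\qquad P=\frac1{n^2}V_{S_1}^{1/2}V_{S_2}V_{S_1}^{1/2}.
\]

For $i\in C$, the sequence $\pi(i),\pi^2(i),\dots$ has no repetition, and it stays in $A$ until it reaches a leg $e(i)\in B$. The map $e:C\to B$ is a dimension-preserving bijection, by which we identify $\cH_C$ with $\cH_B$. Define a permutation $\hat\pi$ of $S_1$ by $\hat\pi=\pi$ on $A$ and $\hat\pi(e(i))=\pi(i)$ for $i\in C$. Let $U$ be the real orthogonal matrix on $\cH_{S_1}$ that moves each leg $i$ to position $\hat\pi(i)$. Let $\nu$ be the empirical spectral measure of $(U+U^*)/2$. The setting of \cite{Dar} is $U=1$, $\nu=\delta_1$.

\begin{lemma}\label{lem:U}
For every $j\in\mathbb Z$, the partial trace $\Tr_AU^j$ is a multiple of the identity of $\cH_B$. Moreover
\[
u_j:=\tr U^j=\prod_\gamma d_\gamma^{\gcd(j,|\gamma|)-|\gamma|},
\]
where $\gamma$ runs over the cycles of $\hat\pi$ and $d_\gamma$ is the common dimension of the legs in $\gamma$.
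\end{lemma}
\begin{proof}
The cycle of $\hat\pi$ through $e(i)$ is $(\pi(i),\pi^2(i),\dots,e(i))$. Hence every cycle of $\hat\pi$, and so every cycle of $\hat\pi^j$, contains at most one leg of $B$. The matrix $U^j$ is a tensor product of cyclic shifts, one for each cycle of $\hat\pi^j$. Tracing a cyclic shift over all its legs but one gives the identity, and its full trace is the dimension of one leg. Finally, $\gamma^j$ has $\gcd(j,|\gamma|)$ cycles.
\end{proof}

\subsection{The resolvent at large \texorpdfstring{$n$}{n}}
For $c>0$, $y\in[0,1]$ and a probability measure $\nu$ on $[-1,1]$, consider the equations
\begin{equation}\label{eq:system}
1+\chi=\int\frac{1-at}{\Delta(t)}\,d\nu(t),\qquad
ca=(y^2b-a^2)\int\frac{t-a}{\Delta(t)}\,d\nu(t),
\end{equation}
where
\[
b=\frac{(c+\chi)^2}{z},\qquad \Delta(t)=1-2at+a^2-b .
\]
They have a unique solution $(\chi,a)$ in power series in $1/z$ without constant term. Indeed, the second equation gives each coefficient of $a$ from coefficients of lower order, and the first then gives the coefficient of $\chi$ of the same order. The same argument gives uniqueness among series in $z^{-1/2}$. We set
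\[
W(z)=\frac{1+\chi}{z}=\sum_{k\ge0}M_k(c,y,\nu)\,z^{-k-1}.
\]
By the recursion, $M_k$ is a polynomial in $c^{\pm1}$, $y$ and the moments of $\nu$.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item For every $k\ge1$ and $c_0\ge1$ there is a constant $K$ such that, for all $I$, $(d_i)$, $S_1$, $S_2$, $\pi$ with $1/c_0\le c\le c_0$,
\[
\bigl|\bE\tr P^k-M_k(c,y,\nu)\bigr|\le K/n,\qquad \Var\tr P^k\le K/n^2 .
\]
\item Suppose that $n\to\infty$ and that the three parameters converge ($\nu$ weakly). Denote their limits again by $c,y,\nu$, and assume $0<c<\infty$. Then the empirical spectral measure of $P$ converges weakly, in probability, to a compactly supported measure $\mu$, and $\int(z-\lambda)^{-1}d\mu(\lambda)=W(z)$.
\item In \textup{(2)}, $W$ is algebraic if $\nu$ has finite support. The measure $\mu$ is the free multiplicative square $\mathrm{MP}_c^{\boxtimes2}$ of the Marchenko--Pastur law if and only if $y\int t\,d\nu(t)=0$.
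\end{enumerate}
\end{theorem}

The first moments are
\[
M_1=c^2+cy^2u_1^2,\qquad
M_2=c^4+2c^3+4(c^3+c^2)y^2u_1^2+2c^2y^4u_1^2u_2+cy^4u_1^4 .
\]
For $U=1$ they are those listed in \cite{Dar}. As another example, take two overlapping windows of a chain: $S_1=\{0,1,\dots,\ell\}$ and $S_2=\{0,2,\dots,\ell+1\}$, with $d_1=\dots=d_{\ell+1}=d$, $\pi(0)=0$ and $\pi(i)=i-1$ otherwise. Then $y=1/d$ and $u_j=d^{\gcd(j,\ell)-\ell}$.

\medskip
\noindent{\bf Linearization.} Define two $n\times cn$ matrices by
\[
(Y_1)_{i_Ai,\,ji_D}=n^{-1/2}X_{i_A\,i\,j\,i_D},\qquad (Y_2)_{i_Ai,\,ji_D}=n^{-1/2}X_{i_A\,j\,i\,i_D}\qquad(1\le i,j\le m).
\]
Then $V_{S_1}=nY_1Y_1^*$ and $V_{S_2}=nUY_2Y_2^*U^*$. Put
\[
Z=\begin{pmatrix}Y_1&0\\0&Y_2\end{pmatrix},\quad J=\begin{pmatrix}0&U\\U^*&0\end{pmatrix},\quad
\bG_j=(Z^*JZ)^j,\quad \bH_j=J(ZZ^*J)^j .
\]
We have $J^2=1$. The trace $\Tr\bG_j=\Tr J\bH_j$, $j\ge1$, vanishes for odd $j$ and equals $2\Tr P^k$ for $j=2k$.

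Define linear maps on deterministic $2\times2$ block matrices by $\eta(M)=\bE[ZMZ^*]$ and $\tilde\eta(M)=\bE[Z^*MZ]$. Computing entries gives, for $r\ne s$,
\begin{equation}\label{eq:eta}
\begin{aligned}
\eta(M)_{rr}&=\tfrac1n\Tr M_{rr},&\qquad \eta(M)_{rs}&=\tfrac1n\,1_A\otimes(\Tr_DM_{rs})^{\mathsf T},\\
\tilde\eta(M)_{rr}&=\tfrac1n\Tr M_{rr},& \tilde\eta(M)_{rs}&=\tfrac1n(\Tr_AM_{rs})^{\mathsf T}\otimes1_D ,
\end{aligned}
\end{equation}
where scalars stand for multiples of the identity. We apply these formulas to random $M$ as well. Let $G=\sum_jG_jx^j$ and $H=\sum_jH_jx^j$ be the deterministic series defined recursively by
\begin{equation}\label{eq:dyson}
G=1+x\,\tilde\eta(H)G,\qquad JH=1+x\,\eta(G)H .
\end{equation}
Decomposing a non-crossing pairing along the pair containing the first letter gives the same recursion. Thus $G_j$ and $H_j$ are the sums of the non-crossing terms in the Wick expansions of $\bE\bG_j$ and $\bE\bH_j$.

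We write $\|\cdot\|$ for the operator norm and $|M|=n^{-1/2}\|M\|_{\mathrm{HS}}$ for the normalized Hilbert--Schmidt norm.

\begin{proposition}\label{prop:dyson}
If $1/c_0\le c\le c_0$, then $|\bE\bG_j-G_j|+|\bE\bH_j-H_j|\le K/n$, where $K$ depends only on $j$ and $c_0$.
\end{proposition}
\begin{proof}
Each $Y_r$ is a Ginibre matrix, so every moment of $\|Z\|$ is bounded in terms of $c_0$. Hence $\eta$ and $\tilde\eta$ are uniformly bounded for both $\|\cdot\|$ and $|\cdot|$, and $\|G_j\|+\|H_j\|\le K$.

The map $X\mapsto Z$ has norm $\sqrt{2/n}$ for the Hilbert--Schmidt norms. If $\mathbf M$ is $\bG_j$ or $\bH_j$ and $N$ is deterministic, the Gaussian Poincar\'e inequality therefore gives
\begin{equation}\label{eq:poincare}
\Var\Tr(N\mathbf M)\le K\|N\|_{\mathrm{HS}}^2/n .
\end{equation}
In particular the trace of a block of $\mathbf M$ has variance at most $K$. Each of the $m^2$ entries of the partial trace of a block over $A$ has variance at most $KN_A/n$, and similarly for $D$. By \eqref{eq:eta} and $m^2N_AN_D=cn^2$,
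\begin{equation}\label{eq:conc}
\bE|\tilde\eta(\bH_j-\bE\bH_j)|^2+\bE|\eta(\bG_j-\bE\bG_j)|^2\le\frac K{n^2}+\frac{Km^2N_AN_D}{n^4}=O(n^{-2}).
\end{equation}

Integration by parts in the first random letter gives the exact identities
\[
\bE\bG_j=\sum_{i=0}^{j-1}\bE[\tilde\eta(\bH_i)\bG_{j-1-i}],\qquad
J\,\bE\bH_j=\sum_{i=0}^{j-1}\bE[\eta(\bG_i)\bH_{j-1-i}]\qquad(j\ge1).
\]
By \eqref{eq:conc}, the bound $|MN|\le|M|\,\|N\|$ and Cauchy--Schwarz, each expectation of a product differs from the product of the expectations by $O(1/n)$ in $|\cdot|$. Subtracting \eqref{eq:dyson}, we conclude by induction on $j$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:general}.}
Let $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. We claim that $G=g_0+g_1\sigma$ for scalar series $g_0,g_1$. Suppose this holds up to some order in $x$, and put $a=cyxg_1$ and $b=(cxg_0)^2$. Up to that order, $\eta(G)=c(g_0+yg_1\sigma)$ and
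\begin{equation}\label{eq:H}
H=(J-x\eta(G))^{-1}=\Delta\Bigl(\frac{U+U^*}2\Bigr)^{-1}\begin{pmatrix}cxg_0&U-a\\U^*-a&cxg_0\end{pmatrix}.
\end{equation}
By Lemma \ref{lem:U}, the blocks of $H$ have scalar partial traces over $A$. The two off-diagonal blocks are transposes of each other. Hence $\tilde\eta(H)=h_0+yh_1\sigma$, where
\begin{equation}\label{eq:h}
h_0=cxg_0\int\frac{d\nu(t)}{\Delta(t)},\qquad h_1=\int\frac{t-a}{\Delta(t)}\,d\nu(t).
\end{equation}
The first equation of \eqref{eq:dyson} now gives the claim at the next order, so it holds at all orders.

Put $\chi=c(g_0-1)$ and $z=x^{-2}$, so that $b=(c+\chi)^2/z$. Since $\Tr(\tilde\eta(H)G)=\Tr(\eta(G)H)$, equations \eqref{eq:dyson} give $\Tr(JH-1)=\Tr(G-1)$, that is,
\begin{equation}\label{eq:trace}
\frac1{2n}\Tr JH=1+\chi .
\end{equation}
By \eqref{eq:H}, this is the first equation of \eqref{eq:system}. The off-diagonal entry of $G^{-1}=1-x\tilde\eta(H)$ gives $g_1=xyh_1(g_0^2-g_1^2)$. Multiplying by $c^2xy$ yields the second equation of \eqref{eq:system}. Part (1) now follows from \eqref{eq:trace}, Proposition \ref{prop:dyson} and \eqref{eq:poincare}.

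In (2), $\tr P^k$ converges in $L^2$ to $M_k(c,y,\nu)$. This limit is at most $\limsup\bE\|Z\|^{4k}\le(1+\sqrt c)^{4k}$, so the method of moments applies and $\mu$ has compact support.

If $\nu$ has finite support, \eqref{eq:system} is a rational system in $(\chi,a,1/z)$ whose Jacobian in $(\chi,a)$ is invertible at the origin. Its solution is therefore algebraic. If $y\int t\,d\nu=0$, the solution has $a=0$ and $z\chi=(1+\chi)(c+\chi)^2$. This is the equation of $\mathrm{MP}_c^{\boxtimes2}$, see \cite[Proposition 2.2]{Dar}. Otherwise $M_1=c^2+c(y\int t\,d\nu)^2$ exceeds the first moment $c^2$ of that law.\qed

\section{The eigenvalue density}\label{sec:density}
From now on $U=1$. Put
\[
\kappa=(1-c)(c-y^2),\qquad v_\pm=(1\pm y)^2,\qquad R(v)=\frac{v^2(cv-\kappa)}{(v-v_-)(v-v_+)} .
\]
For $0<y<1$, Lemma \ref{lem:critical} below shows that $R$ has exactly one critical point in $(v_+,\infty)$. Let $\lambda_+$ be the value of $R$ there. If $\kappa<0$, then $R$ also has exactly one critical point in $(\kappa/c,0)$, and we let $\lambda_->0$ be the value of $R$ there. If $\kappa\ge0$, we put $\lambda_-=0$.

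\begin{theorem}\label{thm:density}
Let $U=1$, $c>0$ and $y=1/m$ with $m\ge2$ fixed. Then
\[
d\mu=\max(1-c,0)\,\delta_0+\rho(\lambda)\mathbf 1_{(\lambda_-,\lambda_+)}(\lambda)\,d\lambda,\qquad
\rho(\lambda)=\frac1{2\pi\lambda}\left|\im\sqrt{(1-c)^2+\frac{4\lambda}{v}}\right|>0,
\]
where $v$ is either of the two non-real roots of the cubic
\begin{equation}\label{eq:cubic}
v^2(cv-\kappa)=\lambda(v-v_-)(v-v_+).
\end{equation}
At $\lambda_+$, and at $\lambda_-$ when $\lambda_->0$, the density is asymptotic to a positive multiple of $|\lambda-\lambda_\pm|^{1/2}$. We have $\lambda_-=0$ if and only if $y^2\le c\le1$, and then, as $\lambda\downarrow0$,
\begin{equation}\label{eq:hard}
\rho(\lambda)\sim
\begin{cases}
\dfrac{\sqrt3}{2\pi}\,y^{2/3}(1-y^2)^{-5/3}\,\lambda^{-1/3},&c=y^2,\\[3mm]
\dfrac1{\pi(1-y^2)}\sqrt{\dfrac{c-y^2}{1-c}}\;\lambda^{-1/2},&y^2<c<1,\\[3mm]
\dfrac{\sqrt3}{2\pi}\,(1-y^2)^{-1/3}\,\lambda^{-2/3},&c=1.
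\end{cases}
\end{equation}
\end{theorem}

Cardano's formula thus expresses $\rho$ in radicals. It does the same for $\lambda_\pm$, since the non-zero critical points of $R$ solve an equation of degree at most three. In terms of dimensions, the window $y^2\le c\le 1$ reads $\dim\cH_D\le\dim\cH_A\le\dim(\cH_B\otimes\cH_C\otimes\cH_D)$.

\medskip
\noindent{\bf A rational parametrization.} We first solve \eqref{eq:system} for $\nu=\delta_1$.

\begin{proposition}\label{prop:param}
Let $c>0$, $y\in[0,1]$ and $\nu=\delta_1$. Define the series $\tau=c/z+O(z^{-2})$ by
\begin{equation}\label{eq:z}
z=\frac{(1+\tau)^2(1+y^2\tau)^2(1+c\tau)(c+y^2\tau)}{\tau\,\theta^2},\qquad\theta=1-y^2\tau^2 .
\end{equation}
Then $zW=(1+c\tau)(1+y^2\tau)/\theta$. Moreover, the quantities
\begin{equation}\label{eq:v}
v=\frac{(1+\tau)(1+y^2\tau)}{\tau},\qquad p=2zW+c-1
\end{equation}
satisfy
\begin{gather}
z=R(v),\qquad W(zW+c-1)=\frac1v,\label{eq:Rv}\\
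p^2=(1-c)^2+\frac{4R(v)}v=\frac{\bigl((1+c)v-(1-c)(1-y^2)\bigr)^2}{(v-v_-)(v-v_+)} .\label{eq:p}
\end{gather}
\end{proposition}
\begin{proof}
Set $1+\chi=(1+c\tau)(1+y^2\tau)/\theta$ and $a=y^2\tau/(1+y^2\tau)$. Then
\begin{equation}\label{eq:values}
\begin{gathered}
c+\chi=\frac{(1+\tau)(c+y^2\tau)}\theta,\qquad b=\frac{\tau(c+y^2\tau)}{(1+y^2\tau)^2(1+c\tau)},\\
\Delta(1)=\frac{\theta}{(1+y^2\tau)^2(1+c\tau)},\qquad y^2b-a^2=cy^2\tau\,\Delta(1).
\end{gathered}
\end{equation}
Equations \eqref{eq:system} become $(1+\chi)\Delta(1)=1-a$ and $a=y^2\tau(1-a)$, and both hold. Uniqueness gives the formula for $W$, and then $(1+\chi)(c+\chi)=z/v$. The remaining identities follow from
\[
v-v_\pm=\frac{(1\mp y\tau)^2}\tau,\qquad cv-\kappa=\frac{(1+c\tau)(c+y^2\tau)}\tau
\]
and
\begin{equation}\label{eq:ptau}
p\,(\tau^{-1}-y^2\tau)=(1+c)v-(1-c)(1-y^2).
\end{equation}
\end{proof}

\noindent{\bf The critical values.} We regard $R$ as a rational function in lowest terms.

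\begin{lemma}\label{lem:critical}
Let $0<y<1$ and $c>0$. The critical points used to define $\lambda_\pm$ exist, and are unique and non-degenerate. We have $\lambda_-<\lambda_+$. For $\lambda>0$, the equation $R(v)=\lambda$ has no solution in $[v_-,v_+]$, and it has non-real solutions if and only if $\lambda_-<\lambda<\lambda_+$.
\end{lemma}
\begin{proof}
Put $v_0=\kappa/c=v_--(c-y)^2/c$. If $c=y$, then $R(v)=cv^2/(v-v_+)$, $\lambda_-=0$ and $\lambda_+=4cv_+$, and the claims are immediate.

Otherwise $v_0<v_-$ and $R$ has degree three, so it has four critical points counted with multiplicity. On $(v_+,\infty)$ it is positive and tends to $+\infty$ at both ends. On $(v_-,v_+)$ it is negative and tends to $-\infty$ at both ends. Each of these intervals thus contains a critical point. Two more are $0$ and, by Rolle's theorem, a point strictly between $0$ and $v_0$; if $v_0=0$, then $0$ counts twice. This accounts for all four.

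On $(-\infty,v_-)\setminus\{0\}$, $R$ has the sign of $v-v_0$. For $\lambda>0$, the real solutions of $R(v)=\lambda$, with multiplicity, are therefore as follows. There is one in $(\max(0,v_0),v_-)$. There are two in $(v_+,\infty)$ if $\lambda\ge\lambda_+$. There are two in $(v_0,0)$ if $v_0<0$ and $\lambda\le\lambda_-$. There are no others. Since the equation has three complex solutions, the lemma follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:density}.}
On the upper half-plane, define $v$ from the Stieltjes transform $W$ of $\mu$ by the second identity of \eqref{eq:Rv}. By analytic continuation, $z=R(v)$ and \eqref{eq:p} hold there. The cluster set of $v$ at a real point $\lambda$ is connected and lies in the finite set $R^{-1}(\lambda)\subset\bC$. So $v$ extends continuously to $\bR$, and $v\neq0$ when $z\ne0$. By \eqref{eq:p} and the same argument, $p$ and $W$ extend continuously to $\bR\setminus\{0\}$. Hence on $(0,\infty)$ the measure $\mu$ has the continuous density $|\im p(\lambda)|/(2\pi\lambda)$.

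As $z\to0$, $v$ tends to a zero of $R$. Every zero of $R$ is also a zero of $R(v)/v$, so $zW(zW+c-1)\to0$. Thus $\mu(\{0\})\in\{0,1-c\}$. Since $P$ has rank at most $mN_D$, we also have $\mu(\{0\})\ge1-c$. This gives the atom.

Let $\lambda>0$. If $v(\lambda)$ is real, it lies outside $[v_-,v_+]$. Then $p^2\ge0$ by \eqref{eq:p}, and the density vanishes. If $v(\lambda)$ is not real, then neither is $p^2=(1-c)^2+4\lambda/v$, and the density is positive. By Lemma \ref{lem:critical}, the density vanishes outside $(\lambda_-,\lambda_+)$. Inside this interval the solutions of $R(v)=\lambda$ are simple, so $v(\lambda)$ is real everywhere or nowhere. As $\mu((0,\infty))>0$, it is real nowhere. This proves the formula for $\mu$.

At a positive edge $\lambda_\pm$, the two non-real solutions merge at the non-degenerate critical point $v_*\neq 0$. Hence $|\im v|$ and $|\im p^2|$ are asymptotic to positive multiples of $|\lambda-\lambda_\pm|^{1/2}$. The same holds for $|\im p|$ provided $p^2\ne0$ at $v_*$. By the first expression in \eqref{eq:p}, the derivative of $p^2$ in $v$ at $v_*$ is $-4\lambda_\pm/v_*^2\ne0$. By the second, any zero of $p^2$ outside $[v_-,v_+]$ is double. So $v_*$ is not a zero.

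Finally let $\kappa\ge0$ and $\lambda\downarrow0$. The non-real solutions tend to the only multiple zero of $R$, which is $0$. By \eqref{eq:cubic},
\[
v\sim\pm i(1-y^2)\sqrt{\lambda/\kappa}\quad(\kappa>0),\qquad
v\sim e^{\pm2\pi i/3}\bigl((1-y^2)^2\lambda/c\bigr)^{1/3}\quad(\kappa=0).
\]
If $c<1$, then $|\im p|\sim2|\im(\lambda/v)|/(1-c)$. If $c=1$, then $p^2=4\lambda/v$. These give \eqref{eq:hard}.\qed

\begin{remark}
With $q=W(zW+c-1)$, the identities \eqref{eq:Rv} give
\[
(1-y^2)^2zq^3-2(1+y^2)zq^2+(z+\kappa)q-c=0,
\]
which expands to the sextic of \cite[Theorem 3.1]{Dar}. Let $0<y<1$ and $c\ne y$. Then \eqref{eq:z} has degree six in $\tau$. By \eqref{eq:v}, \eqref{eq:Rv} and \eqref{eq:ptau}, both $\tau^{-1}\pm y^2\tau$ lie in $\bC(z,W)$, so $\bC(z,W)=\bC(\tau)$. The sextic is therefore irreducible and has genus zero, rather than the generic genus two stated in \cite[Remark 3.7]{Dar}.
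\end{remark}

\begin{remark}
If $Y_1,Y_2$ are replaced by Ginibre matrices with entrywise correlation $y$, the off-diagonal blocks in \eqref{eq:eta} become $\frac yn\Tr M_{rs}$. The proof of Theorem \ref{thm:general} then gives the same limit law. This is the link with \cite{AS,SZ}.
\end{remark}

\section{The fluctuations}\label{sec:clt}
We keep $U=1$, and let $n\to\infty$ with $N_D/N_A\to c\in(0,\infty)$. Every such sequence has a subsequence in one of the following regimes:
\begin{itemize}
\item[(a)] $m\ge1$ is fixed and $N_A\to\infty$;
\item[(b)] $m\to\infty$ and $N_A\to\infty$;
\item[(c)] $m\to\infty$, and $N_A,N_D$ are fixed.
\end{itemize}
The limiting value of $y$ is $1/m$ in (a), and $0$ in (b) and (c). With the notation of Proposition \ref{prop:param}, put
\[
\alpha=\frac{\tau(c+y^2\tau)}\theta,\qquad\beta=\frac{\tau(1+c\tau)}\theta,\qquad\psi=\frac{\alpha\beta}\tau .
\]
A prime denotes the same quantity at a second point $z'=x'^{-2}$. Set
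\[
\Xi=\Bigl(1-\frac{y^2}c(\alpha\alpha'+y^2\beta\beta')\Bigr)^2-\frac{y^4}{c^2}\,\psi\psi'(1+y^2\tau\tau')^2 .
\]

\begin{theorem}\label{thm:clt}
Let $U=1$. In each of the three regimes, the variables
\[
\Tr P^k-nM_k(N_D/N_A,1/m,\delta_1),\qquad k\ge1,
\]
have mean $O(1/n)$ and converge jointly in distribution to a centered Gaussian family. Its covariances $\mathcal C_{kl}$ are given by the identity of formal series
\begin{equation}\label{eq:cov}
\sum_{k,l\ge1}\frac{\mathcal C_{kl}}{kl\,z^kz'^{\,l}}=\log\frac{c\,(v-v')}{(z-z')(1-y^2\tau\tau')^2}+
\begin{cases}
-(m^2-1)\log\Xi&\text{in \textup{(a)}},\\
2c\tau\tau'&\text{in \textup{(b)}},\\
-2N_AN_D\log(1-\tau\tau'/N_A^2)&\text{in \textup{(c)}}.
\end{cases}
\end{equation}
If $\varphi:\bR\to\bR$ is $C^1$ and its derivative $\dot\varphi$ is polynomially bounded, then $\Tr\varphi(P)-\bE\Tr\varphi(P)$ also converges to a centered Gaussian variable. Its variance is the limit of the variances given by \eqref{eq:cov} for any polynomials $\varphi_j$ with $\dot\varphi_j\to\dot\varphi$ uniformly on the support of $\mu$.
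\end{theorem}

For example, $\mathcal C_{11}=4c^3+c^2(1+9y^2)+4cy^2$. In the next three statements, $c$ and $y$ denote the values of the parameters at finite $n$.

\medskip
\noindent{\bf Two surfaces.} Represent $\Tr P^k=\Tr(Y_1Y_1^*Y_2Y_2^*)^k$ by a polygon with one side for each letter. Its corners are alternately row corners, which carry an index of $\cH_A$, and column corners, which carry an index of $\cH_D$. Every corner also carries an index in $\{1,\dots,m\}$. By Wick's formula, the joint cumulant of $r$ such traces is a sum over the pairings of starred with unstarred letters that connect the $r$ polygons.

Gluing paired sides, row corner to row corner, gives a connected orientable closed surface $\Sigma$. The indices of $\cH_A$ and $\cH_D$ are constant on its vertices. Call a pair \emph{twisted} if its two letters have different subscripts. Reversing the gluing of every twisted pair gives a second connected closed surface $\widehat\Sigma$. The indices in $\{1,\dots,m\}$ are constant on the vertices of $\widehat\Sigma$. Each pair contributes $1/(mN_A)$, so the weight of the pairing is
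\begin{equation}\label{eq:weight}
c^{\#\{\text{column vertices of }\Sigma\}}\;N_A^{\eu(\Sigma)-r}\;m^{\eu(\widehat\Sigma)-r},
\end{equation}
where $\eu\le2$ is the Euler characteristic.

\begin{lemma}\label{lem:cumulants}
The joint cumulants of order $r$ of the variables $\Tr P^k$ are $O(n^{2-r})$. Moreover $\bE\Tr P^k=nM_k(c,y,\delta_1)+O(1/n)$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:weight}. Let $r=1$. The non-crossing pairings contribute $nM_k$, by \eqref{eq:trace}. For any other pairing $\eu(\Sigma)\le0$. Also $\widehat\Sigma$ is not a sphere, since it equals $\Sigma$ or contains a M\"obius band. It remains to see that $\eu(\widehat\Sigma)$ is even, for then \eqref{eq:weight} is $O(1/n)$.

The trace defines a fixed bijection from the legs $B,C$ of the copies of $\overline X$ to those of the copies of $X$. The vertices of $\widehat\Sigma$ are the cycles of its composition with the pairing. The pairing acts by the same permutation on the legs $B$ and on the legs $C$, hence by an even permutation on their union. So the parity of $\eu(\widehat\Sigma)$ does not depend on the pairing. Pairing each $Y_i$ with the letter following it gives a sphere, so this parity is even.
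\end{proof}

\noindent{\bf Spoke decomposition.} The covariances are generated by the covariance of $\Phi(x)$ and $\Phi(x')$, where
\[
\Phi(x)=\sum_{j\ge1}\frac{x^j}j\Tr(Z^*JZ)^j=\sum_{k\ge1}\frac{\Tr P^k}{k\,z^k}.
\]

\begin{proposition}\label{prop:spokes}
The pairings for which $\Sigma$ is a sphere contribute $-\log\det(1-\cL)$ to this covariance, where $\cL$ is the linear map
\[
\cL(M)=xx'\,G\,\tilde\eta\bigl(H\,\eta(M)\,H'\bigr)\,G' .
\]
\end{proposition}
\begin{proof}
Call a pair joining the two polygons a \emph{spoke}. The surface $\Sigma$ is a sphere exactly when the pairing is annular non-crossing \cite{MN}. This means that the spokes come in opposite cyclic orders on the two polygons, and that the other pairs form a non-crossing pairing of each arc between consecutive spokes.

Arcs have even length. So there are $2s$ spokes for some $s\ge1$, and their letters alternate between $Z^*$ and $Z$ on each polygon. An arc following a $Z^*$ is a word $\bH_i$, and an arc following a $Z$ is a word $\bG_i$. Mark one of the $s$ spokes with letter $Z^*$ on the first polygon, at the cost of a factor $1/s$. For words with exponents $j$ and $j'$, the $jj'$ rotations act freely on marked pairings and preserve weights. Reading both words from the marked spoke therefore cancels the factor $1/(jj')$.

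Summing over the arcs and their non-crossing pairings replaces them by $G,H,G',H'$. What remains is $(xx')^s/s$ times one Wick contraction of
\[
\Tr(GZ^*HZ)^s\,\Tr(Z^*H'ZG')^s=\sum_{i,l}\Tr\bigl[E_{li}\,(GZ^*HZ)^s\,E_{il}\,(Z^*H'ZG')^s\bigr],
\]
where the $E_{il}$ are matrix units. It is the contraction whose pairs are nested around $E_{il}$. Evaluating it from the inside gives $\frac1s\sum_{i,l}\Tr[E_{li}\cL^s(E_{il})]=\frac1s\Tr\cL^s$. Now sum over $s$.
\end{proof}

\noindent{\bf The determinant.} Let $\Gamma$ multiply the off-diagonal entries of a $2\times2$ matrix by $y$. Since $U=1$, we have $G=g_0+g_1\sigma$ and $H=h_0+h_1\sigma$, and \eqref{eq:dyson} reads
\begin{equation}\label{eq:dyson2}
G^{-1}=1-x\,\Gamma(H),\qquad H^{-1}=\sigma-cx\,\Gamma(G).
\end{equation}
By \eqref{eq:h} and \eqref{eq:values}, the entries are rational in $x$ and $\tau$. With $\omega=x(1+\chi)(c+\chi)$ they satisfy
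\begin{equation}\label{eq:products}
cx\,g_0h_0=\alpha,\quad cx\,g_1h_1=y\beta,\quad cx\,g_0h_1=\omega,\quad cx\,g_1h_0=y\tau\omega,\quad\omega^2=\psi .
\end{equation}

\begin{lemma}\label{lem:det}
We have $\det(1-\cL)=F\,\Xi^{m^2-1}$, where
\begin{equation}\label{eq:F}
F=\frac{(z-z')(1-y^2\tau\tau')^2}{c\,(v-v')} .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:eta}, the range of $\cL$ lies in $\mathrm{Mat}_2\otimes\mathrm{Mat}_m\otimes1_D$, so we may compute the determinant on this space. Split $\mathrm{Mat}_m$ into traceless and scalar matrices.

\emph{Traceless part.} Let $T$ be traceless. Both $\eta$ and $\tilde\eta$ erase the diagonal of $N$ in $N\otimes T$ and transpose $T$. Thus $\cL$ preserves $\mathrm{Mat}_2\otimes T$ and acts there by
\[
N\mapsto cy^2xx'\,G\,(HN^{\mathrm{off}}H')^{\mathrm{off}}\,G',
\]
where ``off'' denotes the off-diagonal part. This map kills the diagonal matrices. Modulo these, $E_{12}\pm E_{21}$ are eigenvectors, with eigenvalues
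\[
cy^2xx'(g_0g_0'\pm g_1g_1')(h_0h_0'\pm h_1h_1')=\frac{y^2}c\bigl[\alpha\alpha'+y^2\beta\beta'\pm\omega\omega'(1+y^2\tau\tau')\bigr].
\]
The traceless matrices therefore contribute $\Xi^{m^2-1}$.

\emph{Scalar part.} Here $\cL$ acts on $\mathrm{Mat}_2$ by $N\mapsto cxx'G\,\Gamma(H\,\Gamma(N)H')\,G'$. It preserves $\cA=\mathrm{span}(1,\sigma)$ and $\cA\cdot\mathrm{diag}(1,-1)$. On $\cA$, in the basis $(1,\sigma)$, we have $\Gamma=\mathrm{diag}(1,y)$. The trace of $\cL$ on $\cA$ is thus
\[
cxx'\bigl[(1+y^2)(g_0g_0'+g_1g_1')(h_0h_0'+h_1h_1')+2y(g_0g_1'+g_1g_0')(h_0h_1'+h_1h_0')\bigr].
\]
Its determinant on $\cA$ is $y^2\tau\tau'$, because
\[
c^2x^2(g_0^2-g_1^2)(h_0^2-h_1^2)=\alpha^2+y^2\beta^2-\psi(1+y^2\tau^2)=-c\tau .
\]
By \eqref{eq:products}, $\det(1-\cL)|_{\cA}=F_0-\omega\omega'F_1$, where
\begin{align*}
F_0&=1+y^2\tau\tau'-c^{-1}\bigl[(1+y^2)(\alpha\alpha'+y^2\beta\beta')+2y^2(\alpha\beta'+\beta\alpha')\bigr],\\
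F_1&=c^{-1}\bigl[(1+y^2)(1+y^2\tau\tau')+2y^2(\tau+\tau')\bigr].
\end{align*}
Passing to $\cA\cdot\mathrm{diag}(1,-1)$ changes the signs of $g_1'$ and $h_1'$, which in \eqref{eq:products} only changes the sign of $\omega'$. So the scalar part contributes $\widetilde F=F_0^2-\psi\psi'F_1^2$.

\emph{Identification.} It remains to prove $\widetilde F=F$. Both sides are rational in $c,y,\tau,\tau'$, so we may assume that $m\ge2$, $c\ne y$ and $\tau$ is a generic complex number. If $r_\pm$ are the residues of $R$ at $v_\pm$, partial fractions give
\[
\frac{z-z'}{c(v-v')}=1-\sum_\pm\frac{r_\pm}{c(v-v_\pm)}\,\frac{\tau'}{(1\mp y\tau')^2}.
\]
Hence $\theta'^2F$ is a polynomial of degree six in $\tau'$, with constant term $1$ and leading coefficient $y^8\tau^2$. By the formulas for $F_0$ and $F_1$, the same is true of $\theta'^2\widetilde F$. It therefore suffices to find five common non-zero roots.

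We take the five solutions $\tau'\neq\tau$ of $z(\tau')=z(\tau)$. One is $1/(y^2\tau)$, and the other four have $v'\ne v$. So $F$ vanishes at all five. For $\widetilde F$, choose $x=x'$ with $x^{-2}=z(\tau)$. Equations \eqref{eq:dyson2} are rational identities on the irreducible curve $x^2z(\tau)=1$, so they hold at both $(x,\tau)$ and $(x,\tau')$. Subtracting gives
\[
G-G'=x\,G\,\Gamma(H-H')\,G',\qquad H-H'=cx\,H\,\Gamma(G-G')\,H' .
\]
Thus $G-G'\in\cA$ is fixed by $\cL$. It is non-zero, because $cxg_1=y\tau/(1+y^2\tau)$ determines $\tau$. Hence $\widetilde F$ vanishes at these five points too.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:clt}.}
Lemma \ref{lem:cumulants} gives the estimate on the means, and shows that cumulants of order at least three tend to zero. For polynomial statistics it remains to compute the limiting covariance.

In regimes (a) and (b), \eqref{eq:weight} shows that pairings for which $\Sigma$ is not a sphere contribute $O(N_A^{-2})$, uniformly in $m$. By Proposition \ref{prop:spokes} and Lemma \ref{lem:det}, the others contribute $-\log F-(m^2-1)\log\Xi$. This proves \eqref{eq:cov} in (a). As $m\to\infty$, the second term tends coefficientwise to the value of $2\alpha\alpha'/c$ at $y=0$, which is $2c\tau\tau'$. This proves it in (b).

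In regime (c), only pairings for which $\widehat\Sigma$ is a sphere survive. By orientability, either no pair is twisted, or the twisted pairs are exactly the spokes. In the first case $\Sigma=\widehat\Sigma$. Forbidding twisted pairs amounts to erasing the off-diagonal blocks in \eqref{eq:eta}. The computation above then has only its scalar part, with $y=0$, and gives $-\log F$ at $y=0$.

In the second case the pairing becomes annular non-crossing when the second polygon is reversed. So the $2s$ spokes come in the same cyclic order on both polygons, and each arc following a $Z^*$ faces an arc following a $Z$. We mark a spoke and sum over the arcs as before. This replaces the arcs by $G,H,G',H'$ at $y=0$, where $g_1=g_1'=0$. Every gap between consecutive spokes thus has a diagonal matrix on one side. Consequently all spokes have the same subscript on the first polygon, which can be chosen in two ways. The arcs, with the powers of $x$ and $x'$, contribute $(xg_0h_0\,x'g_0'h_0')^s=(\tau\tau')^s$.

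The spokes close $2s$ loops of dimension $m$. The indices of $\cH_A$ join the spokes $(1,2),(3,4),\dots$ on one polygon and $(2,3),\dots,(2s,1)$ on the other, so they form a single loop. The same holds for $\cH_D$. The second case therefore contributes
\[
\sum_{s\ge1}\frac2s\,\frac{m^{2s}N_AN_D}{n^{2s}}(\tau\tau')^s=-2N_AN_D\log\Bigl(1-\frac{\tau\tau'}{N_A^2}\Bigr),
\]
which completes the proof of \eqref{eq:cov}.

Finally, let $\varphi$ be as in the statement. With $N=Y_1^*Y_2$, the variables $\Tr\varphi(P)$ and $\Tr\varphi(NN^*)$ differ by a constant. The Poincar\'e inequality gives
\[
\Var\Tr\varphi(P)\le K\,\bE\bigl[\|Z\|^2\tr\bigl(P\dot\varphi(P)^2\bigr)\bigr].
\]
By Theorem \ref{thm:general} and the moment bounds on $\|Z\|$, the normalized trace on the right converges in $L^2$. Hence, with a constant independent of $\varphi$,
\[
\limsup\Var\Tr\varphi(P)\le K\int\lambda\,\dot\varphi(\lambda)^2\,d\mu(\lambda).
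\]
Applied to $\varphi_j-\varphi_l$, this shows that the limiting variances of the polynomials $\varphi_j$ converge. Applied to $\varphi-\varphi_j$, it shows that the centered statistics of $\varphi$ and $\varphi_j$ are arbitrarily close in $L^2$ as $n\to\infty$ and then $j\to\infty$. The Gaussian limit for $\varphi$ follows.\qed

\end{document}
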